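\documentclass[11pt]{amsart}
\usepackage[cm]{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wmin}{w_{\min}}
\newcommand{\whol}{w_{\mathrm{hol}}}
\newcommand{\Hom}{\operatorname{Hom}}

\begin{document}

\title{The minimal width of neural networks \\ for holomorphic maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the least width with which deep Leaky ReLU networks can approximate every holomorphic map from $\C^n$ to $\C^m$, uniformly on compact sets. It equals $\max\{2n+m+1,2m\}$ for all $n$ and $m$. The lower bound holds for every continuous monotone activation, and is forced by a generic polynomial map of any degree at least three. The upper bound comes from a lifting theorem: for $m\le 2n$, a generic polynomial map is, on any ball, the projection of a smooth embedding into $\C^m\times\R^{2n-m+1}$, even if its fibers have positive dimension. This shows exactly how far the example $z\mapsto z^2$ of Hwang and Chu--Weinkove extends to several variables.
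\end{abstract}

\maketitle

\section{Introduction}

A narrow network has to overwrite its input while it computes its output. Whether this is possible depends on the topology of the map being computed.

We use the conventions of \cite{CW}. Fix a continuous activation $\sigma:\R\to\R$, acting on vectors coordinate by coordinate. A network from $\R^p$ to $\R^q$ is a composition
$$
F=A^{(L)}\circ\sigma\circ A^{(L-1)}\circ\cdots\circ\sigma\circ A^{(1)}
$$
with affine maps $A^{(\ell)}:\R^{d_{\ell-1}}\to\R^{d_\ell}$, where $d_0=p$ and $d_L=q$. Its width is the largest of $d_0,\dots,d_L$. For a continuous $f:\R^p\to\R^q$, let $w(f)$ be the least $w$ such that networks of width at most $w$ approximate $f$ uniformly on each compact set. The minimal width $\wmin(p,q)$ is the supremum of $w(f)$ over all such $f$.

For ReLU, $\sigma(x)=\max\{x,0\}$, Hanin--Sellke \cite{HS} proved
\begin{equation}\label{eq-HS}
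p+1\le \wmin(p,q)\le p+q.
\end{equation}
The same bounds hold for Leaky ReLU, $\sigma(x)=\max\{x,\beta x\}$ with a fixed $\beta\in(0,1)$; see \cite{Johnson,YZZ}. The papers \cite{PYLS,KMP,RCG} led to the lower bound $\max\{p,q\}+1$ for $q\le 2p$, and Hwang \cite{Hwang} found that $\wmin(2,2)=4$. Chu--Weinkove \cite{CW} then showed that the upper bound in \eqref{eq-HS} is attained if $q\le p$ and $\RP^{p-1}$ immerses in $\R^p$, that is, for $p\in\{2,3,4,7,8\}$. All these lower bounds exceed $\max\{p,q\}$ by a bounded amount.

The model for the last two results is the holomorphic map $z\mapsto z^2$; see \cite[Section 4]{CW}. Chu--Weinkove keep the feature that it identifies antipodal points of a sphere, and this confines them to five input dimensions. We keep instead the feature that it is holomorphic. Identify $\C^n$ with $\R^{2n}$ and put
$$
\whol(n,m):=\sup\{w(f)\ |\ f:\C^n\to\C^m\text{ is holomorphic}\}.
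$$
The networks are still the real networks defined above. A property is said to hold for a \emph{generic} polynomial map of degree $D$ if it holds on a nonempty Zariski open subset of the space of polynomial maps of degree at most $D$.

Our first result is a lower bound that needs no special dimensions and no specially designed target.

\begin{theorem}\label{thm-lower}
Let $1\le m\le 2n$ and $D\ge3$, and let $f:\C^n\to\C^m$ be a generic polynomial map of degree $D$. There are a closed ball $K\subset\C^n$ and $\ve_0>0$ such that
$$
\sup_K|f-F|\ge\ve_0
$$
for every network $F$ of width at most $2n+m$ with a continuous monotone activation.
\end{theorem}

In particular $\wmin(2n,2m)\ge 2n+m+1$ for these activations. Our main result is that no holomorphic map gives more.

\begin{theorem}\label{thm-upper}
Let $n,m\ge1$. For the Leaky ReLU activation, every holomorphic $f:\C^n\to\C^m$ satisfies
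$$
w(f)\le\max\{2n+m+1,\,2m\}.
$$
For ReLU, the same holds with the right side increased by one.
\end{theorem}

\begin{corollary}\label{cor-exact}
For the Leaky ReLU activation and all $n,m\ge1$,
$$
\whol(n,m)=\max\{2n+m+1,\,2m\}.
$$
This is also the value of $w(f)$ for a generic polynomial map of any degree $D\ge 3$.
\end{corollary}

For $n=m=1$ we recover the value $4$. For $m\le 2n$, each complex output after the first costs one real neuron, where \eqref{eq-HS} allows two. Thus holomorphic maps attain the Hanin--Sellke bound for Leaky ReLU only when $m=1$. For example, $\whol(4,4)=13$, while $\wmin(8,8)=16$ by \cite{CW}. For ReLU and $m\ge2$ our bounds differ by one, and we do not decide between them.

Theorem \ref{thm-upper} is deduced from the following geometric statement.

\begin{theorem}\label{thm-lift}
Let $1\le m\le 2n$ and $D\ge 3$, and let $f:\C^n\to\C^m$ be a generic polynomial map of degree $D$. For every closed ball $K\subset \C^n$ there is a smooth map $g:K\to\R^{2n-m+1}$ such that $(f,g)$ is an embedding of $K$.
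\end{theorem}

By Theorem \ref{thm-double} below, the number $2n-m+1$ cannot be lowered.

Several of the ideas come from earlier work. Powers of the first Stiefel--Whitney class of a double point manifold were used by Akhmetiev and Melikhov to obstruct approximation by embeddings; see \cite{Mel1}. We show that the relevant power is nonzero by means of a Lefschetz hyperplane theorem. The closest precedent for Theorem \ref{thm-lift} is the work of Eliashberg--Gromov \cite{EG} and Sch\"urmann \cite{Sch} on embeddings of Stein spaces. They add holomorphic functions to a map with discrete fibers, by induction over strata of the target, and we borrow that induction. Melikhov's criterion for lifting generic real maps \cite{Mel2} also assumes that the dimension of the target is at least that of the source, and is restricted to the metastable range. For $m<n$ the fibers are not discrete and we are below the metastable range. The main new step is a flow that compresses the target and the fibers at the same time, including the singular fibers.

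Section \ref{sec-persist} contains a Borsuk--Ulam type theorem, which is applied to generic polynomial maps in Section \ref{sec-generic}. In Section \ref{sec-imm} we lift such a map to an immersion, and in Section \ref{sec-emb} we remove the double points and obtain Theorem \ref{thm-lift}. The statements about networks are proved in Sections \ref{sec-lower} and \ref{sec-upper}. Dimensions of varieties and complex manifolds are complex unless stated otherwise, and balls are centered at the origin.

\section{A persistence theorem for zeros of odd maps}\label{sec-persist}

The next theorem takes the place of the mod $2$ count in \cite[Section 2]{CW}. A map $\Phi$ from a space with an involution $\tau$ to a vector space is \emph{odd} if $\Phi\circ\tau=-\Phi$.

\begin{theorem}\label{thm-persist}
Let $M$ be a smooth manifold with a smooth free involution $\tau$, and let $\alpha\in H^1(M/\tau;\Z/2)$ be the class of the double cover. Let $\Phi:M\to\R^r$ be smooth and odd, with $0$ as a regular value. Suppose that for some $l\ge 0$ the restriction of $\alpha^l$ to $W:=\Phi^{-1}(0)/\tau$ is nonzero. Then there are a compact set $M_0\subset M$ and $\ve>0$ with the following property. Any continuous odd maps $\Psi_1:M\to\R^r$ and $\Psi_2:M\to\R^l$ with $\sup_{M_0}|\Psi_1-\Phi|<\ve$ have a common zero.
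\end{theorem}

\begin{proof}
The class $\alpha^l$ is nonzero on some mod $2$ cycle of $W$, hence on a compact subpolyhedron $W_0$. Let $\widetilde W_0\subset M$ be its preimage, and give $M$ a $\tau$-invariant metric. For $x\in\widetilde W_0$ and $v\in\R^r$, lift the path $t\mapsto tv$, $0\le t\le1$, to a path that starts at $x$ and is orthogonal to the fibers of $\Phi$. By compactness there is $\ve>0$ such that this is possible whenever $|v|\le\ve$. The endpoint $e(x,v)$ satisfies
$$
\Phi(e(x,v))=v,\qquad e(\tau x,-v)=\tau e(x,v).
$$
Let $M_0$ be the image of $e$.

Let $\lambda$ be the real line bundle of the double cover. The quotient $E$ of the domain of $e$ by $(x,v)\mapsto(\tau x,-v)$ is the disk bundle of $\lambda^{\oplus r}$ over $W_0$. The map $(\Psi_1,\Psi_2)\circ e$ is a section of $\lambda^{\oplus r}\oplus\lambda^{\oplus l}$ over $E$. On the sphere bundle $\partial E=\{|v|=\ve\}$, the linear homotopy from this section to $(v,0)$ has no zeros. Its relative mod $2$ Euler class is therefore
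$$
U\smile\alpha^l\in H^{r+l}(E,\partial E;\Z/2),
$$
where $U$ is the Thom class. This is nonzero by the Thom isomorphism, so the section vanishes somewhere.
\end{proof}

\section{Generic polynomial maps}\label{sec-generic}

Until the end of Section \ref{sec-lower} we assume $1\le m\le2n$ and $D\ge3$. Put
$$
M:=\{(z,z')\in\C^n\times\C^n\ |\ z\ne z'\},\qquad \tau(z,z'):=(z',z).
$$

\begin{lemma}\label{lem-generic}
A generic polynomial map $f:\C^n\to\C^m$ of degree $D$ has the following properties.
\begin{enumerate}
\item For $i\ge1$, the set $\Sigma^i$ on which $df$ has complex rank $\min\{n,m\}-i$ is empty or has dimension $n-i(|n-m|+i)$.
\item The map $\Phi(z,z'):=f(z)-f(z')$ on $M$ has $0$ as a regular value.
\item For every $R$ there is $R_1$ such that $z\mapsto(f(z),|z|)\in\C^m\times\R$ is a submersion at every point with $|f(z)|\le R$ and $|z|\ge R_1$. For $m\ge n$, this means that there are no such points.
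\end{enumerate}
\end{lemma}

\begin{proof}
Adding a linear map to $f$ changes $df_z$ by an arbitrary matrix, and $\Phi(z,z')$ by an arbitrary vector. So (1) and (2) follow from the algebraic form of Sard's theorem. In the same way, the part $f_D$ of degree $D$ generically has $0$ as a regular value on $\C^n\setminus\{0\}$. At a zero of $f_D$ the radial direction lies in $\ker df_D$, so $0$ is also a regular value of $f_D$ on the unit sphere. On that sphere $r^{-D}f(r\,\cdot)\to f_D$ in $C^1$ as $r\to\infty$, which gives (3).
\end{proof}

We need the following case of the Lefschetz theorem of Goresky--MacPherson \cite[Part II, Section 1.1]{GM}. The map $\psi$ is not assumed to be proper.

\begin{theorem}\label{thm-GM}
Let $X$ be a smooth connected complex algebraic variety of dimension $\nu$, and let $\psi:X\to\CP^s$ be an algebraic map with finite fibers. For a generic linear subspace $H$ of codimension $m\le\nu$, the map $\pi_i(\psi^{-1}(H))\to\pi_i(X)$ is bijective for $i<\nu-m$ and surjective for $i=\nu-m$.
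\end{theorem}

\begin{theorem}\label{thm-double}
For a generic polynomial map $f:\C^n\to\C^m$ of degree $D$, there are a closed ball $K$ and $\ve>0$ such that no continuous map
$$
G=(G_1,G_2):\C^n\to\C^m\times\R^{2n-m}\quad\text{with}\quad\sup_K|G_1-f|<\ve
$$
is injective.
\end{theorem}

\begin{proof}
Write $z=w+x$ and $z'=w-x$. Then $M/\tau=\C^n\times\bigl((\C^n\setminus\{0\})/\pm1\bigr)$ is a smooth connected variety of dimension $2n$, homotopy equivalent to $\RP^{2n-1}$. Since $m\ge1$, the class $\alpha^{2n-m}$ is nonzero on it.

Let $p_0,\dots,p_s$ be the nonconstant monomials of degree at most $D$, and define
$$
\psi:M/\tau\to\CP^s,\qquad \psi(\{z,z'\}):=[p_0(z)-p_0(z'):\cdots:p_s(z)-p_s(z')].
$$
This map is injective. Indeed, the linear monomials give the coordinates $2x_1,\dots,2x_n$. Choose $j$ with $x_j\ne0$ and divide all coordinates by $2x_j$. The monomials $z_i$, $z_j^2$, $z_iz_j$ and $z_j^3$ then give
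$$
\frac{x_i}{x_j},\qquad 2w_j,\qquad w_i+w_j\frac{x_i}{x_j},\qquad 3w_j^2+x_j^2 .
$$
These numbers determine $w$, and they determine $x$ up to sign.

The coefficients of a generic $f$ define a generic linear subspace $H\subset \CP^s$ of codimension $m$, with $\psi^{-1}(H)=\Phi^{-1}(0)/\tau=:W$. By Theorem \ref{thm-GM}, the pair $(M/\tau,W)$ is $(2n-m)$-connected. Restriction to $W$ is therefore injective on mod $2$ cohomology in degree $2n-m$, and $\alpha^{2n-m}|_W\ne0$.

By Lemma \ref{lem-generic}(2), Theorem \ref{thm-persist} applies with $r=2m$ and $l=2n-m$. Choose $K$ with $M_0\subset K\times K$, and let $\ve$ be half the constant in that theorem. The odd maps $\Psi_i(z,z')=G_i(z)-G_i(z')$, $i=1,2$, then have a common zero in $M$.
\end{proof}

The assumption $D\ge3$ cannot be dropped, since a generic quadratic map $\C\to\C^2$ is injective.

\section{Construction of an immersion}\label{sec-imm}

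In this section and the next, $f$ is a fixed map with the properties in Lemma \ref{lem-generic}, and
$$
k:=2n-m+1.
$$
A smooth map $g$ with values in $\R^k$ is \emph{admissible} at $z$ if $dg_z$ is injective on $\ker df_z$, that is, if $(f,g)$ is an immersion at $z$.

We begin with a version of the Andreotti--Frankel argument \cite{AF} for domains with corners.

\begin{lemma}\label{lem-morse}
Let $u$ and $v$ be smooth plurisubharmonic functions on a complex manifold of dimension $j$, with $v$ strictly plurisubharmonic. Suppose that $Q=\{u\ge a,\ v\le b\}$ is compact. Put $Q_u=Q\cap\{u=a\}$ and $Q_v=Q\cap\{v=b\}$. Assume that $du\ne0$ on $Q_u$, that $dv\neq0$ on $Q_v$, and that $du,dv$ are independent on $Q_u\cap Q_v$. Then there are a smooth vector field $V$ and a smooth function $\rho$ near $Q$ such that:
\begin{enumerate}
\item $Vu<0$ on $Q_u$, and $Vv<0$ on $Q_v$;
\item $V$ has finitely many zeros in $Q$, and $V\rho<0$ elsewhere on $Q$;
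\item each zero is hyperbolic, with unstable manifold of real dimension at most $j$.
\end{enumerate}
Moreover, up to homotopy relative to $Q_u$, the set $Q$ is obtained from $Q_u$ by attaching cells of real dimension at most $j$.
\end{lemma}

\begin{proof}
Fix a metric. Choose $b'<b$ such that $du,dv$ are independent on $Q_u\cap\{v\ge b'\}$. Let $\chi$ be smooth, convex and nondecreasing, with $\chi=0$ on $(-\infty,b']$ and $\chi'(b)|\nabla v|>|\nabla u|$ on $Q_v$. The function $\rho_0=u+\chi(v)$ is plurisubharmonic.

At each point of $Q_u\cup Q_v$ there is a vector that satisfies (1) and decreases $\rho_0$. On $Q_u\cap\{v<b'\}$ take $-\nabla u$. On $Q_u\cap\{v\ge b'\}$ take a vector that decreases both $u$ and $v$. On $Q_v\setminus Q_u$ take $-\nabla v$. A partition of unity gives a field $V_0$ near $Q_u\cup Q_v$ with these properties.

For small $\delta>0$, let $\rho$ be a Morse function sufficiently $C^2$-close to $\rho_0+\delta v$. Then $V_0\rho<0$ near $Q_u\cup Q_v$. Since $\rho$ is strictly plurisubharmonic, its critical points have index at most $j$. Patching $V_0$ near the boundary with $-\nabla\rho$ in the interior gives $V$. The flow of $V$ leaves $Q$ exactly along $Q_u$, and does so transversely. The last assertion is then the usual cell decomposition of Morse theory, with one cell for each unstable manifold.
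\end{proof}

Put $l:=n-|n-m|+1\ge1$. Thus $l=k$ if $m\ge n$, and $l=m+1$ if $m<n$. Where $df$ has maximal rank, $k-\dim_\R\ker df=l$. On a nonempty $\Sigma^i$ with $i\ge1$, Lemma \ref{lem-generic}(1) gives
\begin{equation}\label{eq-count}
k-\dim_\R\ker df=l-2i=\dim\Sigma^i+(i-1)|n-m|+(i-1)^2\ge\dim\Sigma^i.
\end{equation}

\begin{lemma}\label{lem-h}
Let $K$ be a closed ball and let $E\subset K$ be compact, possibly empty. Let $A$ be a continuous map from a neighborhood of $K$ to $\Hom_\R(\C^n,\R^k)$, with $A(z)$ injective on $\ker df_z$ for $z\in K$. Suppose that $A=dg_0$ near $E$, where $g_0$ is smooth. Then there is a smooth map $g$, defined near $K$ and admissible on $K$, with $g=g_0$ near $E$.
\end{lemma}

\begin{proof}
We use Gromov's convex integration theorem \cite[Theorem 18.4.1]{EM}. It states that a formal solution of an open ample first order differential relation can be deformed to a genuine solution, and that the deformation can be taken constant near a closed set around which the solution is already genuine.

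Admissibility is an open relation. To check ampleness at $z$, fix the restriction of a linear map $\C^n\to\R^k$ to a real hyperplane. Its extensions form an affine space of real dimension $k$. Those that are injective on $\ker df_z$ form the empty set, the whole space, or the complement of an affine subspace of codimension $k-\dim_\R\ker df_z+1$. The relation is thus ample wherever $\dim_\R\ker df_z<k$.

By \eqref{eq-count}, this holds outside a finite set. Near each exceptional point of $K\setminus E$ we can make $A$ constant, by openness, so that it is the derivative of a linear map there. We add these points to $E$. Now apply the theorem on a small open neighborhood of $K$ with the exceptional points removed, relative to a small closed neighborhood of $E$.
\end{proof}

\begin{proposition}\label{prop-imm}
For every closed ball $K$ there is a smooth map $g$, defined near $K$, that is admissible on $K$.
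\end{proposition}

\begin{proof}
Let $J(z)$ be $df_z$ if $m\ge n$, and the adjoint $df_z^*$ if $m<n$. Its domain is $\C^{\mu}$, where $\mu=\min\{n,m\}$, and its kernel has real dimension $2i$ on $\Sigma^i$. We claim that for every closed algebraic set $B\subset\bigcup_{i\ge1}\Sigma^i$ and every $R>0$ there is a continuous map
$$
\Gamma:\C^n\to\Hom_\R(\C^\mu,\R^l)
$$
such that $\Gamma(z)$ is injective on $\ker J(z)$ for all $z\in B$ with $|z|\le R$.

We argue by Noetherian induction, the case $B=\emptyset$ being trivial. Choose a polynomial $h$ such that $S=B\setminus\{h=0\}$ is nonempty, smooth, irreducible and contained in a single $\Sigma^i$. Take $\Gamma$ for the set $B\cap\{h=0\}$ and the radius $R+1$. By openness, $\Gamma$ has the required property on
$$
B\cap\{|z|\le R+1,\ |h|\le e^a\}
$$
for all sufficiently negative $a$. By Sard's theorem we can choose such an $a$, and $b\in(R^2,(R+1)^2)$, so that Lemma \ref{lem-morse} applies to $u=\log|h|$ and $v=|z|^2$ on $S$.

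Over the resulting set $Q$, the linear maps that are injective on $\ker J$ form a fiber bundle. Its fiber is homotopy equivalent to the Stiefel manifold of $2i$-frames in $\R^l$, which is $(l-2i-1)$-connected. By \eqref{eq-count} we have $\dim S\le l-2i$, so the section $\Gamma|_{Q_u}$ extends over $Q$. Use this extension on $Q$, keep $\Gamma$ on $B\cap\{|z|^2\le b,\ |h|\le e^a\}$, and extend to $\C^n$ by Tietze's theorem. This proves the claim.

Taking $B=\bigcup_{i\ge1}\Sigma^i$, we obtain $\Gamma$ injective on $\ker J$ at all points of a ball $K'$ larger than $K$. If $m\ge n$, put $A=\Gamma$. If $m<n$, then
$$
(df,\Gamma^*):\C^n\oplus\R^{m+1}\to\C^m
$$
is surjective over $K'$. Its kernel is a real vector bundle of rank $k$, which is trivial because $K'$ is contractible. Compose the orthogonal projection onto this kernel with a trivialization, and let $A$ be the restriction to $\C^n$. In both cases $A$ is injective on $\ker df$, and Lemma \ref{lem-h} applies with $E=\emptyset$.
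\end{proof}

\section{Construction of an embedding}\label{sec-emb}

The proof of Theorem \ref{thm-lift} rests on a dimension count. Suppose $m<n$. A stratum of the target flows towards a set of real dimension at most $m$, and a fiber flows towards a set of real dimension at most $n-m$. After both compressions, pairs of points in a common fiber depend on at most
$$
m+2(n-m)=k-1
$$
real parameters, so $k$ generic functions separate them. To define a smooth flow near the singular points of the fibers, we first thicken the fibers, using the immersion.

\begin{proof}[Proof of Theorem \ref{thm-lift}]
Call a closed algebraic set $B\subset\C^m$ \emph{resolved} if for every closed ball $K$ there is a smooth map $g$, defined near $K$ and admissible on $K$, such that $(f,g)$ is injective on $K\cap f^{-1}(B)$. We must show that $\C^m$ is resolved. The empty set is resolved by Proposition \ref{prop-imm}. By Noetherian induction, it is enough to treat a nonempty $B$ all of whose proper closed algebraic subsets are resolved.

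\medskip
\noindent\emph{Step 1: choice of a stratum.}
Let $\Sigma$ be the critical set of $f$ if $m<n$, and let $\Sigma=\C^n$ if $m\ge n$. By Lemma \ref{lem-generic}(3), $f|_\Sigma$ is proper, and hence is a finite morphism. We choose a polynomial $h$ such that the sets
$$
S:=B\setminus\{h=0\},\qquad X:=f^{-1}(S),\qquad Z:=X\cap\Sigma
$$
have the following properties.
\begin{itemize}
\item $S$ is nonempty, smooth and irreducible, of dimension $j$, say.
\item $Z$ is smooth, possibly empty, and $f:Z\to S$ is a finite unramified covering.
\item The pair $(X\setminus Z,Z)$ satisfies Whitney's conditions (a) and (b).
\end{itemize}
Each property holds after shrinking $S$ to a nonempty Zariski open subset. For the first two this is generic smoothness. For the third, note that $X\setminus Z$ is smooth and that Whitney's conditions fail only within a nowhere dense algebraic subset of $Z$ \cite{Whitney,Verdier}, whose image we remove.

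Put $d:=\max\{n-m,0\}$. If $m<n$, then $X\setminus Z\to S$ is a submersion with fibers of dimension $d$. If $m\ge n$, then $X=Z$. If some fiber of $X\to S$ has more than one point, then
\begin{equation}\label{eq-key}
j+2d\le 2n-m=k-1.
\end{equation}
For $m<n$ this holds because $j\le m$. For $m\ge n$ the covering then has degree at least two. So $S$ lies in the image of $\Phi^{-1}(0)$ under $(z,z')\mapsto f(z)$, and $\Phi^{-1}(0)$ has dimension $2n-m$ by Lemma \ref{lem-generic}(2).

\medskip
\noindent\emph{Step 2: thickening the fibers.}
Let $K$ be given, and choose $R>0$ with $|f|\le R$ on $K$. Let $K_1\supset K$ be a closed ball whose radius is at least the constant $R_1$ of Lemma \ref{lem-generic}(3) for $R+2$. The set $B':=B\cap\{h=0\}$ is resolved; let $g$ be the corresponding map for $K_1$. The normal bundle of the immersion $(f,g)$ is trivial. So $(f,g)$ extends to a local diffeomorphism
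$$
(\tilde f,\tilde g):\Omega\to\C^m\times\R^k,
$$
where $\Omega$ is an open neighborhood of $K_1=K_1\times\{0\}$ in $\C^n\times\R^{m+1}$. This map is injective on a compact neighborhood $O\subset\Omega$ of $K_1\cap f^{-1}(B')$.

Choose $a$ so negative that
\begin{equation}\label{eq-O}
K_1\cap f^{-1}\bigl(B\cap\{|h|\le e^a\}\bigr)\subset\operatorname{int}O,
\end{equation}
and choose $b\in(R^2,(R+1)^2)$. By Sard's theorem we may assume that Lemma \ref{lem-morse} applies to
$$
Q:=\{y\in S\ |\ \log|h(y)|\ge a,\ |y|^2\le b\}.
$$
Let $V$ be the resulting field. Take a compact neighborhood $Q'\subset\{|y|\le R+2\}$ of $Q$ in $S$, so small that $V$ is defined near $Q'$ and $V|y|^2<0$ on $Q'\cap\{|y|^2=b\}$. The part of $Z$ over $Q'$ is a compact subset of the interior of $K_1$.

The set $Y:=\tilde f^{-1}(S)$ is a smooth real manifold containing $X\cap K_1$, and $\tilde f:Y\to S$ is a submersion. On $Y$ define
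$$
u(\zeta):=\sum_{s\in Z,\ f(s)=\tilde f(\zeta)}\log|\zeta-s|\ \in[-\infty,\infty).
$$
The function $e^{2u}$ is smooth and vanishes only on $Z$, where its restriction to each fiber has a nondegenerate minimum. By the Morse lemma with parameters, near each point of $Z\cap Y$ there are coordinates $(y,\eta)\in S\times\R^k$ on $Y$ with
\begin{equation}\label{eq-coords}
\tilde f=y,\qquad u=\log|\eta|.
\end{equation}

We claim that at all points of $X\setminus Z$ over $Q'$ that are close enough to $Z$, the restriction of $u$ to the fiber of $f$ is not critical. Suppose instead that $z_\nu\to s\in Z$ are such critical points. Let $s_\nu\to s$ be the points of $Z$ with $f(s_\nu)=f(z_\nu)$. Passing to a subsequence, we may assume
$$
\frac{z_\nu-s_\nu}{|z_\nu-s_\nu|}\to\xi,\qquad T_{z_\nu}X\to\Pi .
$$
Clearly $df_s(\xi)=0$. Whitney's conditions give $T_sZ\subset\Pi$ and $\xi\in\Pi$. By the first inclusion, $df_s|_\Pi$ has rank $j$, so the spaces $\ker df_{z_\nu}$ converge to $\Pi\cap\ker df_s$. There are therefore $\xi_\nu\in\ker df_{z_\nu}$ with $\xi_\nu\to\xi$. But then
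$$
du(\xi_\nu)=\frac{1+o(1)}{|z_\nu-s_\nu|}+O(1)\ne0
$$
for large $\nu$. This contradiction proves the claim.

For a constant $c<0$, put
$$
T:=\{\zeta\in Y\ |\ \tilde f(\zeta)\in Q',\ u(\zeta)\le c\},\qquad
C:=\{z\in K_1\ |\ f(z)\in Q',\ u(z)\ge c\}.
$$
Either set may be empty, and $C$ is empty if $m\ge n$. As $c\to-\infty$, the tube $T$ shrinks to the part of $Z$ over $Q'$. We fix $c$ so negative that the following hold.
\begin{itemize}
\item $T$ is compact and misses $\partial K_1$, and $(\tilde f,u)$ is a submersion to $S\times\R$ along $T\setminus Z$.
\item The part of $C\cup T$ over $\{|h|\le e^a\}$ lies in $O$. This uses \eqref{eq-O}.
\item On the fibers of $f$, the function $u$ has no critical points in $C\cap\{u=c\}$, and $|z|^2$ has none in $C\cap\partial K_1$. This uses the claim and Lemma \ref{lem-generic}(3).
\end{itemize}
By Ehresmann's theorem, $C$ is a smooth bundle over the interior of $Q'$, with fibers $C_y$ that are compact manifolds with boundary. For each of the finitely many zeros $y\in Q$ of $V$, apply Lemma \ref{lem-morse} to $C_y$, with the plurisubharmonic functions $u$ and $|z|^2$. This gives a field $V_y$ and a function $\rho_y$.

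\medskip
\noindent\emph{Step 3: the flow.}
There is a smooth vector field $\widetilde V$ on a neighborhood of $C\cup T$ in $Y$ such that:
\begin{enumerate}
\item[(i)] $d\tilde f(\widetilde V)=V$;
\item[(ii)] $\widetilde V$ is tangent to $X$ near $C$, and $\widetilde V|z|^2<0$ on $C\cap\partial K_1$;
\item[(iii)] $\widetilde V$ is tangent to $Z$, and $\widetilde Vu<0$ on $T\setminus Z$;
\item[(iv)] $\widetilde V=V_y$ on $C_y$, for each zero $y\in Q$ of $V$.
\end{enumerate}
These conditions are preserved by partitions of unity, so it suffices to meet them locally. Near a point of $Z$, take the field $(V,-\eta)$ in the coordinates \eqref{eq-coords}. Near a point of $T\setminus(Z\cup C)$, use that $(\tilde f,u)$ is a submersion. Near a point of $C$, choose product coordinates in which $\tilde f$ is a projection and $X$ is a coordinate subspace. Take the horizontal lift of $V$ and add a vertical field tangent to $X$. If the point lies over a zero $y\in Q$ of $V$, let this vertical field extend $V_y$. Otherwise choose it to give the inequalities in (ii) and (iii), which is possible by the choice of $c$.

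Let $\kappa\ge0$ be a smooth function on $S$, equal to $1$ near $Q$ and supported in the interior of $Q'$. Cut off $(\kappa\circ\tilde f)\widetilde V$ outside a neighborhood of $C\cup T$, to obtain a compactly supported field on $Y$. Since $Y$ is a closed submanifold of $\Omega\setminus\{h\circ\tilde f=0\}$, this field extends to one with compact support in that open set. Let $\phi_t$ be its flow on $\Omega$, and put
$$
P:=(C\cup T)\cap\{|\tilde f|^2\le b\}.
$$
Then $\phi_t(P)\subset P$ for $t\ge0$. Indeed, the projection of a trajectory stays in $Q'$ and cannot cross $|y|^2=b$ outwards. A trajectory in $T$ stays in $T$ by (iii), and one in $C$ stays in $C$ until it enters $T$, by (ii). By (i), near each point of $P$ the map $\phi_t$ sends fibers of $\tilde f$ in $Y$ to fibers of $\tilde f$. Put
$$
P_\infty:=\bigcap_{t\ge0}\phi_t(P).
$$

\medskip
\noindent\emph{Step 4: the size of $P_\infty$.}
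Let $\Lambda$ be the set of pairs of distinct points of $P_\infty$ that lie over the same point of $Q$. We show that $\Lambda$ is covered by countably many submanifolds of $\Omega\times\Omega$ of real dimension less than $k$.

Let $\zeta\in P_\infty$ lie over $Q$. Then $\zeta(t):=\phi_t(\zeta)\in P$ for all $t\le0$. A trajectory in the base cannot enter $Q$ through $\log|h|=a$, so $\tilde f(\zeta(t))\in Q$ for all $t\le0$. By Lemma \ref{lem-morse}, as $t\to-\infty$ this projection converges exponentially fast to a zero $y$ of $V$. We claim that $\zeta(t)$ converges as well.

Suppose first that $\zeta(t)\in T$ for all $t\le0$. If $\zeta\notin Z$, then by (iii) the backward trajectory stays in a compact subset of $T\setminus Z$. There $\widetilde Vu$ is bounded above by a negative constant, so $u(\zeta(t))\to+\infty$, which is impossible. Hence $\zeta(t)\in Z$ for all $t\le 0$, and it converges to a point of $Z$ over $y$.

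Otherwise $\zeta(t)\in C$ for all sufficiently negative $t$. Extend $\rho_y$ smoothly to a neighborhood of $C_y$. We have $\widetilde V\rho_y\le0$ on $C_y$, and the distance from $\zeta(t)$ to $C_y$ is $O(|f(\zeta(t))-y|)$. Hence
$$
\frac{d}{dt}\rho_y(\zeta(t))\le \mathrm{const}\cdot|f(\zeta(t))-y|.
$$
The right side is integrable near $-\infty$ and $\rho_y$ is bounded, so $\rho_y(\zeta(t))$ has a limit. The backward limit set of $\zeta$ is thus a connected invariant subset of $C_y$ on which $\rho_y$ is constant. It is therefore a single zero of $V_y$. This proves the claim.

The limit $\zeta_0$ is one of finitely many zeros of $\widetilde V|_Z$ or of $\widetilde V|_C$. In the first case, the linearization at $\zeta_0$ is that of $V$ at $y$. In the second it is block triangular, with the linearizations of $V$ and $V_y$ on the diagonal. So $\zeta_0$ is a hyperbolic zero of the restricted field, and $df$ maps its unstable subspace onto that of $V$, with kernel of real dimension at most $d$. Let $L(\zeta_0)$ be a small local unstable manifold of $\zeta_0$, taken in $Z$ or in $C$. Then $f$ is a submersion from $L(\zeta_0)$ to the unstable manifold of $y$. The latter has real dimension at most $j$, and the fibers have real dimension at most $d$.

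Now let $(\zeta,\zeta')\in\Lambda$, with backward limits $\zeta_0$ and $\zeta_0'$. For a large integer $t$, the pair $(\phi_{-t}(\zeta),\phi_{-t}(\zeta'))$ consists of distinct points of $X$ in one fiber, so \eqref{eq-key} holds. This pair lies in the fiber product of $L(\zeta_0)$ and $L(\zeta_0')$ over the unstable manifold of $y$, which is a manifold of real dimension at most $j+2d<k$. The images of these finitely many manifolds under $\phi_t\times\phi_t$, for $t=1,2,\dots$, cover $\Lambda$.

\medskip
\noindent\emph{Step 5: removing the double points.}
Replace $\tilde g$ by $\tilde g+\ell$, where $\ell:\C^n\times\R^{m+1}\to\R^k$ is real linear. This changes neither $\tilde f$ nor the flow. If $\ell$ is small, $(\tilde f,\tilde g)$ remains injective on $O$, and remains a local diffeomorphism near $K_1\cup P$. For $\zeta\ne\zeta'$, the map $\ell\mapsto\ell(\zeta-\zeta')$ is onto $\R^k$. So by Step 4 and Sard's theorem we may choose $\ell$ such that $\tilde g(\zeta)\ne\tilde g(\zeta')$ for all $(\zeta,\zeta')\in\Lambda$. Points of $P$ that do not lie over $Q$ belong to $O$. Hence $(\tilde f,\tilde g)$ is injective on $P_\infty$.

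The pairs of distinct points of $P$ with the same image under $(\tilde f,\tilde g)$ form a compact set, because this map is locally injective. That set misses $P_\infty\times P_\infty$, and the compact sets $\phi_t(P)$ decrease to $P_\infty$. So $(\tilde f,\tilde g)$ is injective on $\phi_{t_1}(P)$ for some $t_1>0$.

Define $g_t:=\tilde g\circ\phi_t$ on $\Omega\cap\C^n$, and let $E:=K\cap f^{-1}(B)$. The map $g_0$ is admissible on $K$. We check that every $g_t$ with $t\ge0$ is admissible on $E$, and that $g_{t_1}$ is injective on each fiber of $f|_E$. Let $z\in E$.

If $f(z)\notin Q'$, then $|h(f(z))|<e^a$, so $z\in O$. The flow fixes the whole fiber of $\tilde f$ through $z$, and $\ker df_z$ is tangent to that fiber. Both assertions follow.

If $f(z)\in Q'$, then $z\in P$. The map $d\phi_t$ sends $\ker df_z\subset\ker d\tilde f_z$ injectively into $\ker d\tilde f_{\phi_t(z)}$, on which $d\tilde g$ is injective. So $g_t$ is admissible at $z$. Moreover, $\phi_{t_1}$ sends distinct points of this fiber of $f|_E$ to distinct points of $\phi_{t_1}(P)$ with the same value of $\tilde f$. These are separated by $\tilde g$.

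By compactness, the maps $g_t$ with $0\le t\le t_1$ are all admissible on one neighborhood of $E$. Let $\theta:\C^n\to[0,t_1]$ be continuous, supported in this neighborhood, and equal to $t_1$ near $E$. Apply Lemma \ref{lem-h} to
$$
A(z):=(dg_t)_z\big|_{t=\theta(z)}.
$$
We obtain a map that is admissible on $K$ and equals $g_{t_1}$ near $E$. Thus $B$ is resolved.
\end{proof}

\section{Proof of Theorem \ref{thm-lower}}\label{sec-lower}

We pass from networks to injective maps by the following lemma of Chu--Weinkove \cite[Lemma 5.1]{CW}, which builds on \cite{Johnson}.

\begin{lemma}\label{lem-CW}
Let $F:\R^p\to\R^q$ be a network of width at most $N$, with a continuous monotone activation. Given a compact set $K$ and $\ve>0$, there is a smooth injective map $G:\R^p\to\R^N$ whose first $q$ components differ from $F$ by less than $\ve$ on $K$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
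Take $K$ and $\ve$ from Theorem \ref{thm-double}, and put $\ve_0=\ve/2$. Suppose that $F$ has width at most $2n+m$ and that $\sup_K|f-F|<\ve_0$. Lemma \ref{lem-CW} gives an injective map
$$
G=(G_1,G_2):\C^n\to\R^{2n+m}=\C^m\times\R^{2n-m}
$$
with $\sup_K|G_1-F|<\ve_0$. Then $\sup_K|G_1-f|<\ve$, which Theorem \ref{thm-double} forbids.
\end{proof}

\begin{remark}
Without monotonicity, Theorem \ref{thm-lower} still holds for width at most $2n+m-1$. To see this, add one coordinate $t$ to the network. Applying $\sigma$ to a coordinate $x_i$ is the restriction to $t=0$ of the limit, as $\delta\to0$, of the homeomorphisms $(x_i,t)\mapsto(t+\sigma(x_i),\delta x_i)$. Affine layers, padded with zeros, are limits of invertible ones. So for every continuous $\sigma$, Lemma \ref{lem-CW} holds with a continuous injective map $G:\R^p\to\R^{N+1}$, and this is enough for Theorem \ref{thm-double}.
\end{remark}

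\section{Proofs of Theorem \ref{thm-upper} and Corollary \ref{cor-exact}}\label{sec-upper}

The passage from embeddings back to networks is due to Hwang \cite{Hwang}. He allows the Leaky ReLU slope to vary between layers. Yang--Zhou--Zhou \cite[Section 3.2]{YZZ} show that one fixed slope gives the same approximable maps at each width.

\begin{theorem}\label{thm-Hwang}
Every smooth diffeomorphism of $\R^N$ is a uniform limit, on each compact set, of Leaky ReLU networks of width $N$, and also of ReLU networks of width $N+1$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
Put $N=\max\{2n+m+1,2m\}$, and fix a closed ball $K$ and $\ve>0$. There is a smooth embedding $G:K\to\R^N$ whose first $2m$ components are within $\ve$ of $f$. If $m>2n$, this is Whitney's general position theorem, since $N=2m>2\dim_\R K$. If $m\le 2n$, approximate $f$ on $K$ by its Taylor polynomial of some order $D\ge3$, perturb the coefficients to make it generic, and apply Theorem \ref{thm-lift}.

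By Palais' theorem \cite{Palais}, a smooth embedding of a closed ball into $\R^N$ differs from the standard one by a diffeomorphism. So $G(z)=\Theta(z,0)$ on $K$, for some diffeomorphism $\Theta$ of $\R^N$. Approximate $\Theta$ to within $\ve$ on $K\times\{0\}$ by Theorem \ref{thm-Hwang}. Absorb the inclusion $z\mapsto(z,0)$ into the first affine map of this network, and the projection to $\R^{2m}$ into the last. The resulting network has the required width and is within $2\ve$ of $f$ on $K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-exact}]
The upper bound is Theorem \ref{thm-upper}. For $m\le2n$, the matching lower bound is Theorem \ref{thm-lower}. For $m>2n$ the maximum equals $2m$, and every network with values in $\R^{2m}$ has at least that width.
\end{proof}

\end{document}
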